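# Noisy Multi-Fidelity Optimization Beyond the Bias–Variance Rate: A Harmonic Measure Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box optimization from noisy queries whose bias falls as their cost rises. Existing tree-search theory lets the bias be arbitrary below an envelope. If the envelope at cost $c$ is $c^{-\alpha}$, the best simple regret with budget $\Lambda$ and near-optimality dimension $d$ is then of order $\Lambda^{-1/(d+2+1/\alpha)}$, and a single fidelity attains it. Practitioners extrapolate across fidelities instead. We determine what extrapolation gains when the bias at each point is an unknown mixture of arbitrarily many power laws with exponents at least $\alpha$. If the target function itself cannot be queried, the minimax regret has exact order
$$\Big(\frac{\log\Lambda}{\Lambda}\Big)^{1/(d+p)},\qquad p=\frac{\pi}{\arccos\frac1{1+2\alpha}}<2+\frac1\alpha .$$
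No prescribed set of $o(\log\Lambda)$ fidelities improves the old exponent. More generally, we find the minimax exponent for every closed set of positive exponents and every polynomial cost of the top fidelity, in terms of a harmonic measure. We also give a tree search that attains the displayed rate, up to logarithms, without knowing $\alpha$, the smoothness or the noise level.

## 1 Introduction

Tuning a learning algorithm amounts to maximizing a function $f$ over a domain $\mathcal X$ of hyper-parameters. One accurate evaluation may consume the whole budget, so the search relies on smaller training runs, which are both biased and noisy. Sen, Kandasamy and Shakkottai [1] formalized this problem with a continuous range of fidelities and a hierarchical partition of $\mathcal X$. Their main interest was the regime where the budget is comparable to the cost of one full evaluation. How much can a continuum of cheap fidelities achieve there?

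The model of [1] specifies only a bound on the bias at each fidelity. We will see that a single, well-chosen fidelity is then minimax optimal. The model therefore cannot explain the practice of training at many small scales and extrapolating [10, 11, 13, 14], which rests on the observation that learning curves follow power laws [12].

It is not obvious that this observation improves any rate. The exponents are unknown and vary with the hyper-parameters, and a validation score averages many components with different exponents. Cancelling more components amplifies the noise, and averaging out the noise uses budget that could have bought a higher fidelity. We solve this trade-off.

Our **main contributions** are the following.

***(i)*** For every convex symmetric class of bias curves, we determine the minimax simple regret up to constant factors, at every budget (Theorem 1). It is attained by a tree search, MFEX, that evaluates points through signed combinations of fidelities.

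***(ii)*** For mixtures of power laws we compute the regret exponent, for every set of admissible exponents and every polynomial cost of the top fidelity (Theorem 2). When only a lower bound $\alpha$ on the exponents is known and the top fidelity is unavailable, we find the exact order (Theorem 3). The budget needed for regret $\varepsilon$ falls from $\varepsilon^{-d-2-1/\alpha}$ to $\varepsilon^{-d-p}\log(1/\varepsilon)$, where $p\sim\pi/(2\sqrt\alpha)$ as $\alpha\to0$.

***(iii)*** We show that this gain requires at least logarithmically many fidelities (Theorem 4), and that it does not require knowing the parameters (Theorem 5).

## 2 Related Work

Optimization with hierarchical partitions was developed in [5, 6, 7], among others, and extended to multiple fidelities in [2] without noise and in [1] with noise. The strongest guarantees we know in this line are those of Fiegel, Gabillon and Valko [3]. For bias at most $c^{-\alpha}$ at cost $c$, they obtain the noiseless minimax rate $\Lambda^{-1/(d+1/\alpha)}$ up to logarithms, adaptively. Averaging repeated noisy queries turns this exponent into $1/(d+2+1/\alpha)$. Certified optimization is treated in [4] and finitely many arms in [8]. These multi-fidelity results use bounds on the bias rather than its shape.

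Bayesian and empirical methods do exploit the shape [9, 10, 11, 13, 14], but do not give minimax rates. Cella, Pontil and Gentile [15] analyze a rested bandit with one power law per arm. Richardson extrapolation and its multilevel and probabilistic versions [16, 17] cancel terms of an expansion in a discrete sequence of orders. Our exponents may fill a continuum, so exact cancellation is impossible.

The closest analytic result is due to Brown and Grabovsky [18]. They show that completely monotone functions that agree to relative precision $\epsilon$ on $[0,1]$ differ at $x>1$ by $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$ in the worst case. See [19, 20] for related results on analytic continuation. In these works the observation window and the precision are given. In our problem a sequential policy buys both, and it must also locate a maximizer.

We borrow several tools. The duality between a modulus of continuity and linear estimators follows Donoho and Liu [21], and its combination with complex analysis follows Polyanskiy, Suresh and Wu [22]. The allocation of samples is Elfving's [23]. The selection step adapts median elimination [24], the adaptive procedure uses Lepski's method [25] and the validation step of [3, 7], and lower bounds built on subtrees appear in [3].

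## 3 Problem Setting

### 3.1 Function Evaluations and Bias Models

As in [1], a fidelity $z\in[0,1]$ has a known cost $\lambda(z)$. We take $\lambda$ continuous and strictly increasing, with $\lambda(0)=1$, and we allow $\lambda(1)=\infty$ as in [3]. We index fidelities by $t=\log\lambda(z)$ and put $T=\log\lambda(1)$. The available fidelities form the set $I=[0,T]$, or $I=[0,\infty)$ if $T=\infty$.

A query $(x,t)$ costs $e^t$. It returns $F(x,t)$ plus independent centered noise of variance at most $\sigma^2$, where $\sigma>0$. Our lower bounds use Gaussian noise.

A *bias model* is a nonempty convex set $\mathcal B=-\mathcal B$ of continuous functions $I\to[-1,1]$. We assume that $F(x,\cdot)-f(x)\in\mathcal B$ for every $x$. Curves at different points need not be related. Two models concern us most.

* **Envelope.** For a continuous $\zeta:I\to[0,1]$, take all continuous $b$ with $|b|\le\zeta$. This is the type of assumption made in [1].
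* **Power-law mixtures.** Let $E\subset\mathbb R$ be closed and nonempty with $\alpha=\min E>0$. Let
$$\mathcal B_E=\Big\{t\mapsto\int_E\big(e^{-at}-e^{-aT}\big)\,\mu(da)\ :\ \|\mu\|\le1\Big\},$$
where $\mu$ is a signed measure and $\|\mu\|$ is its total variation. Here $e^{-at}$ is the cost raised to the power $-a$.

### 3.2 Tree Partitions and Structural Assumptions

The domain is partitioned by an infinite binary tree of nonempty cells, each with a representative point. Any two points eventually lie in different cells. Fix $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $d\ge0$, and write $\Delta_h=\nu\rho^h$.

**Assumption 1.** The function $f$ has a maximizer $x^*$, and $f^*=f(x^*)\in[-1,1]$. For every $h\ge0$:

1. $f\ge f^*-\Delta_h$ on the *optimal* cell, the depth-$h$ cell that contains $x^*$.
2. At most $C\rho^{-dh}$ cells of depth $h$ are *near-optimal*, meaning that the supremum of $f$ on them is at least $f^*-2\Delta_h$.

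These are the conditions of [6]. The functions in our lower bounds also satisfy the stronger smoothness assumption of [1]. For lower bounds we require $\rho^{-d}\le2$ and $C\ge2^{m+2}$, where $m=\lfloor\log2/\log(1/\rho)\rfloor$. The first requirement loses nothing, since depth $h$ has only $2^h$ cells.

### 3.3 Regret and the Modulus

A policy makes adaptive queries of total cost at most $\Lambda\ge1$ and returns a point $\hat x$. Its simple regret is $S(\Lambda)=f^*-\mathbb Ef(\hat x)$. The minimax regret $S^*(\Lambda)$ is the infimum over policies of the supremum of $S(\Lambda)$ over the instances above.

**Definition 1.** For $\eta>0$, the *modulus* of $\mathcal B$ is
$$M(\eta)=\sup\big\{\theta:\ \text{some } b\in\mathcal B \text{ has } |\theta+b(t)|\le\eta e^{t/2}\text{ for all }t\in I\big\}.$$

It is the largest change in $f(x)$ that the bias can disguise while revealing only $O(\eta^2)$ information per unit cost. The function $M$ is concave and nondecreasing, $M(\eta)/\eta$ is nonincreasing, and $\eta\le M(\eta)\le1+\eta$. Hence there are unique positive numbers with
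$$\varepsilon_\Lambda=M(\eta_\Lambda),\qquad\eta_\Lambda=(\Lambda\varepsilon_\Lambda^d)^{-1/2}.\tag{1}$$
The bounds on $M$ give
$$\Lambda^{-1/(d+2)}\le\varepsilon_\Lambda\le2,\qquad(2^d\Lambda)^{-1/2}\le\eta_\Lambda\le\Lambda^{-1/(d+2)}.\tag{2}$$

## 4 Algorithms

A *filter* is a finite signed measure $v$ on $I$ with $v(I)=1$. It replaces $f(x)$ by $\tilde f(x)=\int F(x,t)\,v(dt)$. Put
$$\|v\|_*=\int e^{t/2}\,|v|(dt),\qquad\operatorname{bias}(v)=\sup_{b\in\mathcal B}\Big|\int b\,dv\Big|,$$
so that $|\tilde f-f|\le\operatorname{bias}(v)$. Call $v$ an *$\eta$-filter* if
$$\eta\|v\|_*+\operatorname{bias}(v)\le2M(\eta).$$
Such filters exist by Lemma 1. Finding one is a convex problem that does not involve the data.

The routine $\mathrm{Est}(x,v,s)$ estimates $\tilde f(x)$ at scale $s>0$. For integers $k\ge0$ let
$$I_k=I\cap[k,k+1),\qquad m_k=|v|(I_k),\qquad q_k=\|v\|_*\,m_ke^{-k/2}/s^2 .$$
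For each $k$ with $q_k\ge1$, draw $\lceil q_k\rceil$ fidelities independently from $|v|/m_k$ on $I_k$, and query $x$ at each. Multiply each answer by $m_k$ and by the sign of $v$ at that fidelity, and average. Return the sum of these averages over $k$.

**When the parameters are known.** MFEX descends the tree with a beam of points, at most one per cell. To *split* the beam at depth $h$, keep each of its points and add the representative of the sibling of that point's depth-$h$ cell. Keeping old points protects the search if it loses the optimal cell.

> **Algorithm 1. MFEX: Multi-Fidelity Extrapolating Search**
>
> 1. Let $v$ be an $\eta_\Lambda$-filter. Let $H$ be the largest depth with $\Delta_H\ge\gamma\varepsilon_\Lambda$, where $\gamma\ge8$ is a constant fixed in Appendix A. If there is no such depth, return any point.
> 2. Let $Q_0$ consist of the root's representative.
> 3. For $h=1,\dots,H$, split $Q_{h-1}$ to obtain a pool $P_h$. Run $\mathrm{Est}$ on each of its points at scale $s_h=\Delta_H^{3/4}\Delta_h^{1/4}$. Let $Q_h$ hold the $K_h=2\lceil C\rho^{-dh}\rceil$ points with the highest estimates, or all points if there are fewer.
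> 4. For $k=H+1,H+2,\dots$, while $|Q_{k-1}|>1$, put $P_k=Q_{k-1}$. Run $\mathrm{Est}$ on each point at scale $s_k=(3/4)^{k-H}\Delta_H$. Let $Q_k$ be the better half, rounded up.
> 5. Return the remaining point.

**When the parameters are not known.** Suppose the model is $\mathcal B_{[\alpha,\infty)}$ with $\alpha$ unknown. Let $L=\lceil\log\Lambda\rceil$. For $1\le j<L$, define $\alpha_j$ by $\arccos\frac1{1+2\alpha_j}=\frac{j\pi}{2L}$, and let $M_j$ be the modulus of $\mathcal B_{[\alpha_j,\infty)}$.

The routine $\mathrm{Lep}(x,B)$ sets $\eta=B^{-1/2}$ and takes an $\eta$-filter $v_j$ for each of these models. Let $J_j$ be the interval of radius $LM_j(\eta)$ around a median of $L^2$ runs of $\mathrm{Est}(x,v_j,5M_j(\eta))$. The routine returns a point of the last nonempty set in the sequence $J_1,\ J_1\cap J_2,\ \dots$.

> **Algorithm 2. MFPEX: Multi-Fidelity Parallel Extrapolating Search**
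>
> 1. For $i=1,\dots,L$, let $K^{(i)}=\lfloor\Lambda/(4L^6e^i)\rfloor$. If $K^{(i)}\ge1$, run steps 2 and 3 of MFEX to depth $L^2$, with constant width $K^{(i)}$ and estimates $\mathrm{Lep}(\cdot,e^i)$. Record the top point at every depth.
> 2. Evaluate each recorded point with $\mathrm{Lep}(\cdot,\Lambda/(2L^6))$ and return the best.

## 5 Theoretical Results

Our first result reduces the optimization problem to the modulus.

**Theorem 1.** For every bias model, every $T\le\infty$ and every $\Lambda\ge1$,
$$S^*(\Lambda)\asymp\varepsilon_\Lambda,$$
with constants that depend only on $(\nu,\rho,C,d,\sigma)$. MFEX attains the upper bound.

**Corollary 1.** In an envelope model, $M(\eta)=\inf_t\{\zeta(t)+\eta e^{t/2}\}$, and a policy that uses one fidelity is minimax optimal up to constants. For $\zeta(t)=e^{-\alpha t}-e^{-\alpha T}$,
$$S^*(\Lambda)\asymp\min\Big\{\big(\lambda(1)/\Lambda\big)^{1/(d+2)},\ \Lambda^{-1/(d+2+1/\alpha)}\Big\}.\tag{3}$$

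**Comparison with MFHOO [1].** Theorem 1 of [1] bounds the regret by $O((\log n/n)^{1/(d+2)})$. Here $n$ is the number of queries affordable when the $h$-th query has bias bound $\Delta_h$. For the envelope above and $\lambda(1)\ge\Lambda$, one has $n=O(\log\Lambda)$, so that guarantee is only logarithmic in $\Lambda$. Equation (3) is the best that any method can guarantee from the envelope alone. To go further we must use the shape of the curves.

**Illustrative example.** Suppose that after training with hyper-parameters $x$ at cost $c$, the expected loss on validation example $i$ is $e_i(x)+A_i(x)c^{-a_i(x)}$, with $a_i(x)\in E$ and $|A_i(x)|\le1$. The bias of the average validation score then lies in $\mathcal B_E$, however many examples there are. For $E=[\alpha,\infty)$ we know only the worst rate of decay, and the smallest envelope is the one in Corollary 1.

For $-\alpha<y\le\frac12$, start a Brownian motion in the complex plane at $-y$ and define
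$$\omega(y)=\mathbb P\big(\text{it reaches the line }\operatorname{Re}w=-\tfrac12\text{ before it hits }E\big).$$

**Theorem 2.** Consider the model $\mathcal B_E$, and let $\Lambda\to\infty$ with $\log\lambda(1)/\log\Lambda\to\beta\in[0,\infty]$. Then
$$S^*(\Lambda)=\Lambda^{-r(\beta)+o(1)},\qquad r(\beta)=\max_{0\le y\le1/2}\ \frac{\omega(y)-2\beta y}{2+d\,\omega(y)},$$
with the convention $\infty\cdot0=0$. In particular, $r(\infty)=1/(d+2/\omega(0))$.

If $E$ is countable, Brownian motion misses it and $r(\beta)=1/(d+2)$, as though unbiased queries had unit cost. If $E$ contains an interval, then $\omega(0)<1$ and $r(\infty)$ is strictly smaller. For a half-line the answer is explicit. Write
$$\kappa=\alpha+\tfrac12,\qquad\varphi=\arccos\frac1{2\kappa},\qquad p=\frac\pi\varphi .$$

**Corollary 2.** For $E=[\alpha,\infty)$ we have $\omega(y)=\frac2\pi\arccos\frac{1-2y}{1+2\alpha}$. Let
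$$\beta_1=\frac2{\pi\kappa(d+2)-d},\qquad\beta_2=\frac1{(\pi+d\varphi)\sqrt{\alpha^2+\alpha}} .$$

* If $\beta\le\beta_1$, then $r(\beta)=(1-\beta)/(d+2)$, which the top fidelity alone attains.
* If $\beta>\beta_1$, then $r(\beta)$ is strictly larger than the exponent in (3).
* We have $r(\beta)=1/(d+p)$ exactly when $\beta\ge\beta_2$.

When the top fidelity is unavailable, we can remove the $o(1)$.

**Theorem 3.** For $E=[\alpha,\infty)$ and $\lambda(1)=\infty$, as $\Lambda\to\infty$,
$$S^*(\Lambda)\asymp\Big(\frac{\log\Lambda}\Lambda\Big)^{1/(d+p)}.$$

The gain is largest for slowly converging curves.

| $\alpha$ | $1$ | $1/2$ | $1/4$ | $1/20$ |
|---|---|---|---|---|
| envelope: $2+1/\alpha$ | 3 | 4 | 6 | 22 |
| power-law mixtures: $p$ | 2.55 | 3 | 3.74 | 7.31 |

The next result shows why the continuous range of fidelities in [1] matters.

**Theorem 4.** In the setting of Theorem 3, restrict the policy to a set of $o(\log\Lambda)$ fidelities, fixed in advance but allowed to depend on $\Lambda$. Its worst-case regret is then at least $\Lambda^{-1/(d+2+1/\alpha)-o(1)}$.

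**Remark 1.** The lower bounds in Theorems 2–4 hold even if every mixing measure is nonpositive. In that case every component of every learning curve improves with cost.

**Theorem 5.** MFPEX uses none of $\alpha,\nu,\rho,C,d,\sigma$. For $E=[\alpha,\infty)$, its regret is at most $\Lambda^{-r(\beta)+o(1)}$ in the setting of Theorem 2. If $\lambda(1)=\infty$, its regret is $O\big((\log\Lambda)^{9/2}S^*(\Lambda)\big)$.

## 6 Conclusion

Under a bias envelope, many fidelities have the same minimax value as one. Under mixtures of power laws they improve the exponent, by an amount that harmonic measure determines exactly. The improvement depends on that structural assumption, and we have not tested the algorithms empirically. Natural next questions are the exact logarithmic factors for general $E$ and the effect of observing intermediate checkpoints of a single run.

## References

[1] R. Sen, K. Kandasamy, S. Shakkottai. Noisy blackbox optimization with multi-fidelity queries: a tree search approach. arXiv:1810.10482, 2018.

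[2] R. Sen, K. Kandasamy, S. Shakkottai. Multi-fidelity black-box optimization with hierarchical partitions. ICML, 2018.

[3] C. Fiegel, V. Gabillon, M. Valko. Adaptive multi-fidelity optimization with fast learning rates. AISTATS, 2020. arXiv:2604.16239.

[4] É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertain. Quantif., 2024.

[5] S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. JMLR, 2011.

[6] J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. NeurIPS, 2015.

[7] P. Bartlett, V. Gabillon, M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. ALT, 2019.

[8] K. Kandasamy et al. The multi-fidelity multi-armed bandit. NeurIPS, 2016.

[9] K. Kandasamy et al. Multi-fidelity Bayesian optimisation with continuous approximations. ICML, 2017.

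[10] A. Klein et al. Fast Bayesian optimization of machine learning hyperparameters on large datasets. AISTATS, 2017.

[11] A. Kadra, M. Janowski, M. Wistuba, J. Grabocka. Scaling laws for hyperparameter optimization. NeurIPS, 2023.

[12] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[13] S. Li et al. Spend less, fit better: budget-efficient scaling law fitting via active experiment selection. arXiv:2604.22753, 2026.

[14] Z. Chen et al. Efficiently estimating optimal hyperparameter scaling laws through power-law entropy search. arXiv:2609.01431, 2026.

[15] L. Cella, M. Pontil, C. Gentile. Best model identification: a rested bandit formulation. ICML, 2021.

[16] V. Lemaire, G. Pagès. Multilevel Richardson–Romberg extrapolation. Bernoulli, 2017.

[17] C. Oates et al. Probabilistic Richardson extrapolation. arXiv:2401.07562, 2024.

[18] H. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

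[19] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.

[20] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. BIT, 2020.

[21] D. Donoho, R. Liu. Geometrizing rates of convergence, III. Ann. Statist., 1991.

[22] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[23] G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.

[24] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[25] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[26] E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

## Appendix A. Regret Guarantees with Known Parameters

The analysis has three steps. We find a filter, bound the cost and error of $\mathrm{Est}$, and then follow the beam down the tree.

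**Lemma 1.** An $\eta$-filter exists for every $\eta>0$. Conversely, every filter satisfies $M(\eta)\le\eta\|v\|_*+\operatorname{bias}(v)$.

*Proof.* Put $\theta=2M(\eta)$. In the space $C_0(I)$ with the supremum norm, the convex set $\{e^{-t/2}(\theta+b):b\in\mathcal B\}$ misses the ball of radius $\eta$. By the Hahn–Banach and Riesz theorems, some signed measure $\chi$ with $\|\chi\|=1$ gives every member of this set an integral of at least $\eta$.

Let $v'=e^{-t/2}\chi$. Symmetry of $\mathcal B$ gives $\theta v'(I)\ge\eta+\sup_b|\int b\,dv'|$. Hence $v'/v'(I)$ is an $\eta$-filter.

The converse follows from the identity $\theta=\int(\theta+b)\,dv-\int b\,dv$, valid for all $\theta$ and $b$. ∎

**Lemma 2.** $\mathrm{Est}(x,v,s)$ costs at most $6\|v\|_*^2/s^2$. Its mean squared error about $\tilde f(x)$ is at most $A^2s^2$, where $A^2=\sigma^2+37(2+\nu)^2$.

*Proof.* Write $N=\|v\|_*$. Then $\sum_km_ke^{k/2}\le N$. Also $|F|\le2+\nu$.

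The cost is at most $\sum_k2q_ke^{k+1}\le2eN^2/s^2$. The variance is at most
$$\big(\sigma^2+(2+\nu)^2\big)\sum_{k:\,q_k\ge1}\frac{m_k^2}{q_k}\le\big(\sigma^2+(2+\nu)^2\big)s^2.$$

The sampled strata are estimated without bias. A skipped stratum has $m_k\le s\min(u_k,1/u_k)$, where $u_k=se^{k/2}/N$. These bounds sum to at most $2s/(1-e^{-1/2})\le6s$. The bias about $\tilde f(x)$ is therefore at most $6(2+\nu)s$. ∎

**Proof of the upper bound in Theorem 1.** Write $\varepsilon=\varepsilon_\Lambda$. The filter satisfies $|\tilde f-f|\le2\varepsilon$ and $\|v\|_*^2\le4\Lambda\varepsilon^{d+2}$. If $H$ does not exist, the regret is at most $\nu<\gamma\varepsilon$. Assume that it exists. The implied constants below do not depend on $\gamma$.

**(i) Cost.** We have $|P_h|\le2K_H$ for $h\le H$, and $|P_{H+j}|\le2^{2-j}K_H$ for $j\ge1$. By Lemma 2, the total cost is of order at most
$$\frac{K_H\|v\|_*^2}{\Delta_H^2}\Big(\sum_{h\le H}\rho^{(H-h)/2}+\sum_{j\ge1}(8/9)^j\Big)=O\big(\Lambda(\varepsilon/\Delta_H)^{d+2}\big)=O(\Lambda/\gamma^2).$$
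Fix $\gamma\ge8$ so that the cost is at most $\Lambda$.

**(ii) Loss in one round.** Let $V_k=\max_{P_k}\tilde f-\max_{Q_k}\tilde f$, and let $e(x)$ be the estimation error at $x$ in round $k$. Let $x^\circ$ maximize $\tilde f$ on $P_k$. If $x^\circ$ is kept, then $V_k=0$. Otherwise $V_k\le|e(x^\circ)|+|e(x)|$ for every $x\in Q_k$. Therefore
$$V_k^2\le2e(x^\circ)^2+\frac2{|Q_k|}\sum_{x\in P_k}e(x)^2 .$$
Since $|P_k|\le2|Q_k|$, we get $\mathbb EV_k^2\le6A^2s_k^2$. The scales decrease geometrically, so $\sum_{k\ge h}V_k$ has $L^2$ norm $O(s_h)$.

**(iii) Losing the optimal cell.** Let $\mathcal G_h$ be the event that $Q_h$ meets the optimal cell of depth $h$, and let $\mathcal D_h=\mathcal G_{h-1}\setminus\mathcal G_h$. The event $\mathcal G_0$ is sure.

On $\mathcal G_{h-1}$, the pool $P_h$ has a point $x'$ in the optimal cell. The value $\tilde f(x')$ exceeds that of any point outside the near-optimal cells by at least $\Delta_h-4\varepsilon\ge\Delta_h/2$.

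If $x'$ is dropped, at least $K_h/2$ such points are kept. So either $|e(x')|\ge\Delta_h/4$, or at least $K_h/2$ of the at most $2K_h$ pool points have errors that large. The Chebyshev and Markov inequalities give
$$\mathbb P(\mathcal D_h)\le80A^2s_h^2/\Delta_h^2.$$

**(iv) Regret.** We always have $P_{k+1}\supseteq Q_k$. The regret is thus at most $4\varepsilon+\Delta_h+\sum_{k\ge h}V_k$ on $\mathcal D_h$, and at most $4\varepsilon+\Delta_H+\sum_{k>H}V_k$ on $\mathcal G_H$. By Cauchy–Schwarz,
$$S(\Lambda)=O\Big(\Delta_H+\sum_{h\le H}\big[\Delta_h\mathbb P(\mathcal D_h)+s_h\mathbb P(\mathcal D_h)^{1/2}\big]\Big)=O\Big(\Delta_H+\sum_{h\le H}\frac{s_h^2}{\Delta_h}\Big).$$
Finally, $s_h^2/\Delta_h=\Delta_H\rho^{(H-h)/2}$ and $\Delta_H<\gamma\varepsilon/\rho$. ∎

## Appendix B. The Matching Lower Bound

**Proof of the lower bound in Theorem 1.** Let $c=\frac14\min(1,\sigma/2,\nu)$, and let $H$ be the smallest depth with $\Delta_H\le c\varepsilon_\Lambda$. By (2), $H\ge1$. Hence $\Delta:=\Delta_H>\rho c\varepsilon_\Lambda$.

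**(i) The functions.** Put $n_h=\min(2^h,2\lceil\rho^{-dh}\rceil)$. Since $n_h\le n_{h+1}\le2n_h$, there is a rooted subtree $\mathcal T_0$ of depth $H$ with $n_h$ cells at depth $h$. The number of its depth-$H$ cells is $K=n_H\ge\max(2,\varepsilon_\Lambda^{-d})$.

Choose a point $x_j$ in the $j$-th of these cells. Form $\mathcal T_j$ by adding to $\mathcal T_0$ every cell that contains $x_j$. For $0\le j\le K$, define $f_j(x)=-\nu\rho^{D}$, where $D\le\infty$ is the supremum of the depths of the cells of $\mathcal T_j$ that contain $x$.

For $j\ge1$, the unique maximizer of $f_j$ is $x_j$, with value $0$. On a depth-$h$ cell of $\mathcal T_j$, the values of $f_j$ lie in $[-\Delta_h,0]$. On every other cell $f_j$ is constant. So $f_j$ varies by at most $\Delta_h$ on every depth-$h$ cell, which implies both our smoothness condition and that of [1].

A near-optimal cell of depth $h$ has its ancestor of depth $\max(h-m,0)$ in $\mathcal T_j$. There are at most $2^m\cdot4\rho^{-dh}$ such cells, so Assumption 1 holds.

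**(ii) The biases.** Let $\eta=\frac\sigma2\sqrt{K/\Lambda}\ge\frac\sigma2\eta_\Lambda$. Then $M(\eta)\ge\min(1,\sigma/2)\varepsilon_\Lambda\ge4\Delta$. Scaling down a feasible pair in Definition 1 gives $b\in\frac12\mathcal B$ with $|\Delta+b(t)|\le\eta e^{t/2}$ on $I$.

The function $u_j=(f_j-f_0)/\Delta$ takes values in $[0,1]$ and vanishes outside cell $j$. Define $F_0(x,t)=f_0(x)$ and
$$F_j(x,t)=f_j(x)+u_j(x)b(t)=f_0(x)+u_j(x)\big(\Delta+b(t)\big).$$

**(iii) Information.** Let $\mathbb P_j$ be the law of the interaction under $F_j$ with $N(0,\sigma^2)$ noise. Let $\Lambda_j$ be the expected cost spent in cell $j$ under $\mathbb P_0$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{\eta^2\Lambda_j}{2\sigma^2}.$$
Since $\sum_j\Lambda_j\le\Lambda$, these divergences average at most $1/8$. By the Pinsker and Jensen inequalities,
$$\frac1K\sum_{j=1}^K\mathbb P_j(\hat x\in\text{cell }j)\le\frac1K+\frac14\le\frac34 .$$
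Outside cell $j$ we have $f_j\le-\Delta$. Some instance therefore has regret at least $\Delta/4$. ∎

For Remark 1, let $\mu$ represent $b$, with $\|\mu\|\le\frac12$. Add the bias curve of $-|\mu|$ to all of $F_0,\dots,F_K$. The divergences are unchanged. The mixing measures become $u_j(x)\mu-|\mu|$, which are nonpositive and have total variation at most $1$.

**Proof of Corollary 1.** Let $\theta=\inf_t\{\zeta(t)+\eta e^{t/2}\}$. Lemma 1 applied to point masses gives $M(\eta)\le\theta$. The curve $b=-\min(\theta,\zeta)$ gives equality. Hence some point mass is an $\eta$-filter, and with it MFEX uses one fidelity.

For the stated envelope, treating $t\le T-1$ and $t>T-1$ separately gives $M(\eta)\asymp\min(\eta^{\alpha/\kappa},\eta e^{T/2})$ for $\eta\le1$. Substituting in (1) gives (3). ∎

## Appendix C. The Exponent for Power-Law Mixtures

We use the classical *two-constants inequality*. Let $\Psi$ be holomorphic on an open set and continuous on its closure, with $|\Psi|\le1$. Suppose that Brownian motion from $w$ exits the set almost surely, and that with probability at least $q$ it exits at a point where $|\Psi|\le\eta$, with $0<\eta\le1$. Then $|\Psi(w)|\le\eta^q$. This follows by optional stopping for the bounded subharmonic function $\log\max(|\Psi|,\eta)$.

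The function $\omega$ is the restriction of a harmonic function, so it is smooth on $(-\alpha,\frac12)$. It is positive, and it is continuous at $\frac12$, where it equals $1$.

Call a function on $[0,\infty]$ *admissible* if it has the form
$$g(t)=\theta_0+\int_Ee^{-at}\mu(da),\qquad|\theta_0|\le2,\quad\|\mu\|\le1.$$
Write $\|g\|=\sup_{0\le t<\infty}e^{-t/2}|g(t)|$ and $\ell=\log(1/\eta)$. For $\eta\le1$, Definition 1 becomes
$$M(\eta)=\sup\big\{|g(T)|:\ g\text{ admissible},\ |g(t)|\le\eta e^{t/2}\text{ on }I\big\}.\tag{4}$$
The restriction on $\theta_0$ loses nothing, because the constraint at $t=0$ implies it.

We first show that a curve with small norm stays small far along the cost axis.

**Lemma 3.** Fix $y\in(-\alpha,\frac12)$ and $0<q<\omega(y)$. There is a constant $c$ such that, for all $\eta>0$, every admissible $g$ with $\|g\|\le\eta$ satisfies:

* if $y\ge0$, then $|g(t)|\le c\,e^{yt}\eta^q$ for all $t\ge0$;
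* if $y<0$, then $|g(t)-g(\infty)|\le c\,e^{yt}\eta^q$ for all $t\ge1$.

*Proof.* Both claims are immediate for $\eta$ bounded away from $0$, and the first is immediate for $t<1$. So let $\eta$ be small and $t\ge1$. Define
$$\Phi(w)=-\frac{\theta_0}w+\int_E\frac{\mu(da)}{a-w}.$$
For $\operatorname{Re}w<0$, this equals $\int_0^\infty e^{wu}g(u)\,du$.

**(i) A bound on $\Phi$.** For $\delta\in(0,\frac12)$, consider
$$\Psi(w)=\frac\delta2\cdot\frac{w\,\Phi(w)}{w+2}\quad\text{on}\quad\{\operatorname{Re}w>-\tfrac12-\delta,\ \operatorname{dist}(w,E)>\delta\}.$$
It is holomorphic, with $|\Psi|\le\frac\delta2(2+1/\delta)\le1$. On the left boundary line, $|\Phi|\le\eta/\delta$ and so $|\Psi|\le\eta$. Therefore $|\Psi(w)|\le\eta^{\omega_\delta(w)}$, where $\omega_\delta(w)$ is the probability of exiting through that line from $w$.

A path that reaches $\operatorname{Re}w=-\frac12$ before the closed set $E$ has kept a positive distance from $E$. Almost surely it then crosses that line at once. Hence $\liminf_{\delta\to0}\omega_\delta(-y)\ge\omega(y)$. Fix $q'\in(q,\omega(y))$, and then fix $\delta<\alpha+y$ with $\omega_\delta(-y)\ge q'$.

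For $y=0$, evaluating $\Psi$ at $0$ already gives $|\theta_0|\le4\eta^{q'}/\delta$.

**(ii) A contour.** For $y\ne0$, let $\Gamma$ be the positively oriented boundary of the half-strip $\{\operatorname{Re}w>-y,\ |\operatorname{Im}w|<\ell^2\}$. We claim that $\omega_\delta\ge q'$ on the part of $\Gamma$ where $\operatorname{Re}w\le\ell-y$.

For the vertical side, couple the motions from $-y$ and $-y+iu$. Give them the same real part, and let the absolute values of their imaginary parts coalesce when they meet. Since $E$ is real, the second motion is never closer to $E$ than the first. Thus $\omega_\delta(-y+iu)\ge\omega_\delta(-y)$.

On the horizontal pieces, the line is at distance $O(\ell)$ and the real axis is at distance $\ell^2$. By Brownian scaling, $\omega_\delta\to1$ uniformly there. This proves the claim.

The factor $(w+2)/w$ is bounded on $\Gamma$, so $|\Phi|=O(\eta^{q'})$ on this part of $\Gamma$. On the remainder, $|\Phi|\le3/\ell^2$.

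**(iii) Inversion.** By Cauchy's formula and Fubini's theorem, $-\frac1{2\pi i}\int_\Gamma e^{-wt}\Phi(w)\,dw$ equals $g(t)$ if $y>0$, and equals $g(t)-\theta_0$ if $y<0$. By (ii), its absolute value is
$$O\big(e^{yt}(\ell^2\eta^{q'}+e^{-\ell t})\big)=O(e^{yt}\eta^q).$$
For $y=0$, combine the bound on $\theta_0$ with the second claim at some $y'<0$ for which $\omega(y')>q$. ∎

The reverse direction applies the same inequality to the transform of a separating measure.

**Lemma 4.** For $y\in[0,\frac12)$ and $\eta\in(0,1)$, there is a signed measure $\mu$ on $E$ with $\|\mu\|\le1$ and
$$\Big|\eta^{\omega(y)}e^{yt}+\int_Ee^{-at}\mu(da)\Big|\le2\eta e^{t/2}\qquad\text{for all }t\ge0.$$

*Proof.* Suppose not. Separation in $C_0([0,\infty))$, as in Lemma 1, gives $\chi$ with $\|\chi\|=1$ such that $W(w)=\int e^{-(w+1/2)t}\chi(dt)$ satisfies
$$\eta^{\omega(y)}W(-y)\ge2\eta+\sup_E|W|.$$
We have $|W|\le1$ on $\operatorname{Re}w\ge-\frac12$. Put $\bar\eta=\max(\eta,\sup_E|W|)$. The two-constants inequality gives $|W(-y)|\le\bar\eta^{1-\omega(y)}$. The left side above is then at most $\bar\eta$, a contradiction. ∎

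**Lemma 5.** If $\eta\to0$ and $T/\ell\to\xi\in[0,\infty]$, then
$$M(\eta)=\eta^{J(\xi)+o(1)},\qquad J(\xi)=\max_{0\le y\le1/2}\{\omega(y)-\xi y\}.$$

*Proof of the upper bound.* Let $g$ be feasible in (4), and fix $y\in[0,\frac12)$ and $0<q<\omega(y)$. We claim that $|g(T)|\le ce^{yT}\eta^q$. If $\|g\|\le\eta$, this is Lemma 3.

Otherwise the supremum defining $\|g\|$ is attained at some $t>T$. Lemma 3 at that point gives $\|g\|\le ce^{-(1/2-y)T}\|g\|^q$. Hence
$$\eta^{1-q}\le\|g\|^{1-q}\le ce^{-(1/2-y)T},$$
and again $|g(T)|\le\eta e^{T/2}\le ce^{yT}\eta^q$.

Now let $q\uparrow\omega(y)$ and optimize over $y$. The endpoint $y=\frac12$ follows by continuity.

*Proof of the lower bound.* If $\xi=0$, then $J=1$, and $M(\eta)\ge\eta$ suffices. Let $\xi>0$, let $y^*$ attain $J(\xi)$, and fix a small $\delta>0$.

**Case $y^*=0$.** Here $\omega'(0)\le\xi$. Put $\eta_1=\eta^{1-\delta}$. Lemma 4 gives an admissible $g$ with $g(\infty)=\eta_1^{\omega(0)}$ and $\|g\|\le2\eta_1$.

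Since $\xi/(1-\delta)>\omega'(0)$, we can choose $y<0$ and $0<q<\omega(y)$ with $q-y\xi/(1-\delta)>\omega(0)$. Lemma 3 then gives $g(T)-g(\infty)=o(\eta_1^{\omega(0)})$.

The function $\eta^\delta g/2$ is feasible in (4). Thus $M(\eta)\ge\eta^{\omega(0)+\delta}/4$ for small $\eta$.

**Case $y^*>0$.** Here $\xi<\infty$. If $y^*<\frac12$, take $y=y^*$, so that $\omega'(y)=\xi$. If $y^*=\frac12$, the mean value theorem gives $y\in(\frac12-\delta,\frac12)$ with $\omega'(y)\ge\xi$. In both cases $\omega'(y)>0$, and so $\omega(y)<1$.

Put $\eta_1=\eta^{1+\delta}$ and $\ell_1=(1+\delta)\ell$. Take $\mu$ from Lemma 4 for $(y,\eta_1)$, and set
$$g_0(t)=\int e^{-at}\mu(da),\qquad g_1(t)=\tfrac18\big(g_0(t+1)-e^yg_0(t)\big).$$
This difference operator annihilates $e^{yt}$. Hence $g_1$ is admissible, $\|g_1\|\le\eta_1$ and $|g_1(t)|\le e^{-\alpha t}$. Telescoping gives
$$8\sum_{k\ge0}e^{-y(k+1)}g_1(k)=-g_0(0)=\eta_1^{\omega(y)}+O(\eta_1).$$
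The terms with $k>\ell_1/\alpha$ contribute $O(\eta_1)$. So, for a constant $c'>0$, some integer $k\le\ell_1/\alpha$ satisfies
$$|g_1(k)|\ge c'e^{yk}\eta_1^{\omega(y)}/\ell_1.\tag{5}$$

We now locate $k$. Comparing (5) with Lemma 3 shows that any limit point $u$ of $k/\ell_1$ satisfies
$$uy-\omega(y)\le uy'-\omega(y')\qquad\text{for all }y'\in(0,\tfrac12).$$
Therefore $u=\omega'(y)$. It follows that $k/\ell\to(1+\delta)\omega'(y)>\xi$, so $k\ge T$ for small $\eta$.

The shifted curve $g(t)=e^{-(k-T)/2}g_1(t+k-T)$ is admissible, and $\|g\|\le\eta$. By (5),
$$M(\eta)\ge|g(T)|\ge c'\,e^{yT}\,e^{-(1/2-y)(k-T)}\,\eta_1^{\omega(y)}/\ell_1 .$$
We have $(\frac12-y)(k-T)=O(\delta\ell)$. Indeed, $k-T\sim\delta\xi\ell$ if $y^*<\frac12$, while $\frac12-y<\delta$ and $k=O(\ell)$ if $y^*=\frac12$. Since $\omega(y)-\xi y\le J(\xi)$, we obtain $M(\eta)\ge\eta^{J(\xi)+O(\delta)}$.

Letting $\delta\to0$ finishes both cases. ∎

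**Proof of Theorem 2.** By Theorem 1 it suffices to find the exponent of $\varepsilon_\Lambda$. By (2), the ratio $\log(1/\varepsilon_\Lambda)/\log\Lambda$ is bounded and its limit points lie in $[0,1/(d+2)]$. Let $r$ be one of them.

Along the corresponding subsequence, $\log(1/\eta_\Lambda)/\log\Lambda\to(1-dr)/2>0$. Equation (1) and Lemma 5 give
$$2r=\max_y\{(1-dr)\,\omega(y)-2\beta y\}.\tag{6}$$
Equivalently, $r(2+d\omega(y))\ge\omega(y)-2\beta y$ for all $y$, with equality for some $y$. So $r=r(\beta)$. ∎

## Appendix D. Sharp Results for a Half-Line

Let $E=[\alpha,\infty)$. In this appendix we shift the complex variable by $\frac12$, so that the exponent $a$ corresponds to $w=a+\frac12$.

Put $\Theta(w)=\arccos(w/\kappa)$, using the principal branch. On the closed right half-plane, slit along $[\kappa,\infty)$, we have $0\le\operatorname{Re}\Theta\le\pi/2$. Moreover,
$$\Theta(\tfrac12)=\varphi,\qquad\Theta(iu)=\tfrac\pi2-i\operatorname{arsinh}\tfrac u\kappa,\qquad\Theta(w\pm i0)=\mp i\operatorname{arcosh}\tfrac w\kappa\quad(w\ge\kappa).$$

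**Proof of Corollary 2.** The bounded harmonic function $\frac2\pi\operatorname{Re}\Theta$ equals $1$ on the imaginary axis and $0$ on the slit. This gives the formula for $\omega$. Its derivative
$$\omega'(y)=\tfrac2\pi\big(\kappa^2-(\tfrac12-y)^2\big)^{-1/2}$$
is decreasing, so $\omega$ is concave.

By (6), the maximum is at $y=\frac12$ exactly when $(1-dr)\omega'(\frac12)\ge2\beta$ for $r=(1-\beta)/(d+2)$. This rearranges to $\beta\le\beta_1$. It is at $y=0$ exactly when $(1-dr)\omega'(0)\le2\beta$ for $r=1/(d+p)$. This rearranges to $\beta\ge\beta_2$.

Finally, $\arccos u>\frac\pi2(1-u)$ on $(0,1)$, so $p<2+1/\alpha$. Thus $r(\beta)\ge1/(d+p)>1/(d+2+1/\alpha)$ for every $\beta$. ∎

**Lemma 6.** Let $T=\infty$ and $\eta=\tau^{-1/2}e^{-\pi\tau/2}$ with $\tau\ge1$. Then $M(\eta)\asymp e^{-\varphi\tau}$. The constant in the upper bound is absolute.

*Proof of the upper bound.* The function $\Theta$ changes sign across the slit. Hence
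$$W(w)=\frac{\cosh(\tau\Theta(w))}{(w+1)^2}$$
is holomorphic on the whole right half-plane. There it satisfies $|W|\le e^{\pi\tau/2}|w+1|^{-2}$. Also $|W|\le1$ on $[\kappa,\infty)$, and $W(\frac12)\ge\frac29e^{\varphi\tau}$. On the imaginary axis $|\Theta'|\le2$, so $|W'|\le4\tau e^{\pi\tau/2}|w+1|^{-2}$.

By the Paley–Wiener and Plancherel theorems, $W(w)=\int_0^\infty e^{-wt}\psi(t)\,dt$ for a real function $\psi$ with $\|\psi\|_2=O(e^{\pi\tau/2})$ and $\|t\psi\|_2=O(\tau e^{\pi\tau/2})$. Splitting the integral at $t=\tau$ gives
$$\|\psi\|_1\le\tau^{1/2}\|\psi\|_2+\tau^{-1/2}\|t\psi\|_2=O(1/\eta).$$

For the explicit filter $v(dt)=e^{-t/2}\psi(t)\,dt/W(\frac12)$, both $\eta\|v\|_*$ and $\operatorname{bias}(v)$ are therefore $O(e^{-\varphi\tau})$. Apply Lemma 1.

*Proof of the lower bound.* Define
$$R(w)=\frac{w}{(\frac12-w)(w+1)^3},\qquad G(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{-wt-\tau\Theta(w)}R(w)\,dw.$$
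For $t\ge0$, the integrand is $O(|w|^{-3})$ in the slit half-plane. Move the contour past the pole at $\frac12$ and onto the two sides of the slit. This gives
$$e^{t/2}G(t)=\frac4{27}e^{-\varphi\tau}+\frac1\pi\int_\kappa^\infty e^{-(w-1/2)t}\sin\big(\tau\operatorname{arcosh}\tfrac w\kappa\big)R(w)\,dw.$$
The integral is a mixture of exponents in $[\alpha,\infty)$ with total variation $O(1)$. It remains to show that $|G(t)|=O(\eta)$ uniformly in $t$, because a fixed multiple of $e^{t/2}G(t)$ is then feasible in (4).

On the imaginary axis,
$$G(t)=\frac{e^{-\pi\tau/2}}{2\pi}\int_{\mathbb R}e^{i(\tau\operatorname{arsinh}(u/\kappa)-ut)}R(iu)\,du.$$
We use van der Corput's lemma [26, Chapter VIII, §1.2]. If the second derivative of a smooth real phase has absolute value at least $D$ on an interval, the oscillatory integral over that interval with amplitude $U$ is $O\big(D^{-1/2}(\sup|U|+\int|U'|)\big)$.

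Here the second derivative is $-\tau u(\kappa^2+u^2)^{-3/2}$, whatever the value of $t$. On $2^j\le|u|\le2^{j+1}$ we may take $D\asymp\tau\min(2^j,2^{-2j})$. The amplitude factor there is $O(\min(2^j,2^{-3j}))$. Summing over $j\in\mathbb Z$ gives
$$|G(t)|=O\Big(\tau^{-1/2}e^{-\pi\tau/2}\sum_j\min(2^{j/2},2^{-2j})\Big)=O(\eta).\qquad∎$$

**Proof of Theorem 3.** Lemma 6 says that $M(\eta)^p\asymp\eta^2\log(1/\eta)$ for small $\eta$. By (1) and (2), $\varepsilon_\Lambda^{d+p}\asymp\log\Lambda/\Lambda$. Apply Theorem 1. ∎

**Proof of Theorem 4.** Let $Z$ be the allowed set, with $t=0$ added. Appendix B uses the constraint in Definition 1 only at fidelities that can be queried. Its bound therefore holds with the modulus $M_Z$ obtained by replacing $I$ with $Z$. By (1) and (2), it suffices to prove that $M_Z(\eta)\ge\eta^{\alpha/\kappa+o(1)}$ when $|Z|=o(\ell)$.

Put $t^*=\ell/\kappa$ and $n=\alpha t^*$, so that $e^{-n}=\eta e^{t^*/2}=\eta^{\alpha/\kappa}$. Let $t_1,\dots,t_k$ be the points of $Z$ below $t^*$. Let $P$ be the polynomial of degree less than $k$ that interpolates $u^{-n}$ at the nodes $u_i=e^{-t_i/t^*}\in[1/e,1]$.

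The $j$-th divided difference is at most $(n+k)^je^{n+j}/j!$ in absolute value. The absolute coefficients of the $j$-th Newton basis polynomial sum to at most $2^j$. So the absolute coefficients of $P$ sum to at most
$$\Sigma=e^n\,k\,\big(2e^2(n+k)/k\big)^k=e^{n+o(n)},$$
where we used $k=o(n)$.

Take $\theta=1/\Sigma$ and $b(t)=-\theta e^{-\alpha t}P(e^{-t/t^*})$. Then $b\in\mathcal B_E$, and $\theta+b(t_i)=0$ for every $i$. For $t\ge t^*$ we have $|\theta+b(t)|\le2e^{-n}\le2\eta e^{t/2}$. Hence $M_Z(\eta)\ge\theta/2$. ∎

## Appendix E. Recovering the Rate with Unknown Parameters

**Proof of Theorem 5.** Take $\Lambda$ large throughout.

**(i) Cost.** By Lemma 2, each run of $\mathrm{Est}$ inside $\mathrm{Lep}(x,B)$ costs at most $B$. A call to $\mathrm{Lep}$ therefore costs at most $L^3B$. Search $i$ costs at most $L^2\cdot2K^{(i)}\cdot L^3e^i\le\Lambda/(2L)$. At most $L^3$ points are recorded, so step 2 costs at most $\Lambda/2$. The budget is respected, and there are at most $\Lambda$ calls.

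**(ii) Accuracy.** Let $j^*$ be the largest index with $\alpha_{j^*}\le\alpha$. For $j\le j^*$, the $j$-th model contains the true one. Each run then has root mean squared error at most $(5A+2)M_j(\eta)$ about $f(x)$.

By Chebyshev's inequality, a run errs by more than $LM_j(\eta)$ with probability at most $\frac14$. By Hoeffding's inequality, $J_j$ misses $f(x)$ with probability at most $e^{-L^2/8}$.

With probability at least $1-1/\Lambda$, these intervals cover $f(x)$ in every call. On that event every output lies in the corresponding $J_{j^*}$, so
$$|\mathrm{Lep}(x,B)-f(x)|\le2L\,M_{j^*}(B^{-1/2}).$$

**(iii) One search succeeds.** Let $(\varepsilon_0,\eta_0)$ solve (1) for $M_{j^*}$. By (2), some $i\in\{1,\dots,L\}$ satisfies $e^i\le\eta_0^{-2}L^{-7}<e^{i+1}$. For this $i$ we have $K^{(i)}\ge\lfloor L\varepsilon_0^{-d}/4\rfloor$. Its estimates err by at most $\varepsilon/3$, where $\varepsilon=12L^{9/2}\varepsilon_0$.

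Let $H\ge1$ be the largest depth with $\Delta_H\ge\varepsilon$. If there is none, the regret is at most $\nu=O(\varepsilon)$. Otherwise $H\le L^2$ and $C\rho^{-dH}\le K^{(i)}$.

At each depth $h\le H$, the pool point in the optimal cell outranks every point outside the near-optimal cells. By induction it is always kept. The point recorded at depth $H$ thus has regret at most $\Delta_H+2\varepsilon/3$.

Since $\Lambda/(2L^6)\ge e^i$, step 2 loses at most another $2\varepsilon/3$. The exceptional event contributes at most $\nu/\Lambda$. Hence $S(\Lambda)=O(L^{9/2}\varepsilon_0)$.

**(iv) The grid is fine enough.** For any fixed $\alpha'\in(0,\alpha)$, eventually $\alpha_{j^*}\ge\alpha'$. Then $\varepsilon_0$ is at most the solution of (1) for $E=[\alpha',\infty)$. The exponent $r(\beta)$ is continuous in $\alpha$ by Corollary 2, so Theorem 2 gives the first claim.

Now let $T=\infty$, and let $\tau=O(L)$ correspond to $\eta_0$ as in Lemma 6. The angle of $\alpha_{j^*}$ is at least $\varphi-\pi/(2L)$. The upper bound of that lemma has an absolute constant, so $\varepsilon_0=O(e^{-\varphi\tau})$. Thus $\varepsilon_0^p=O(L\eta_0^2)$, which means $\varepsilon_0^{d+p}=O(L/\Lambda)$. Theorem 3 gives the second claim. ∎
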